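# A Global Error Analysis for Stable Discrete Harmonic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the piecewise linear saddle point discretization of harmonic maps into the sphere $S^k$. The known error estimates produce one discrete solution near a given harmonic map. We prove a converse for the discrete solutions that are stable, i.e., satisfy the second order condition for a minimum. The domain is a convex polygon or polyhedron, the data are in $H^2$, and the meshes are quasi-uniform and satisfy a sign condition which holds for planar Delaunay triangulations. For $k\ge3$, all stable discrete solutions approach the set of regular stable harmonic maps. For generic data and small mesh size $h$, the two sets are in one-to-one correspondence, with error $O(h)$. The same holds for $k=2$ in two dimensions, up to almost any energy level that exceeds the minimum by less than $4\pi$. We also prove that an iteration of Hu, Tai and Winther converges globally, and almost always to a stable solution. For $k=1$ the correspondence fails: on uniform meshes of a square, the number of strict discrete local minima grows faster than any power of $1/h$.

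**Key words:** harmonic maps, saddle point problems, spurious local minima, error estimates, global convergence.

## 1 Introduction

A stable discretization of a linear saddle point problem has exactly one solution, so an error estimate applies to whatever a convergent solver returns. With a nonconvex constraint, the discrete system may have a very large number of solutions. An estimate for one of them is then of limited use, unless we know that the solver will not stop at another. We address this question for harmonic maps into spheres.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, let $S^k$ be the unit sphere of $\mathbb R^{k+1}$, and let $g\in H^2(\Omega;S^k)$. We are interested in the local minima of
$$E(v)=\frac12\int_\Omega|\nabla v|^2\,dx,\qquad v\in H^1(\Omega;S^k),\quad v=g\ \text{ on }\partial\Omega. \tag{1.1}$$
The least value of $E$ is denoted by $E_{\min}$. We use continuous piecewise linear fields and impose the constraint at the nodes through a Lagrange multiplier.

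Hu, Tai and Winther [13] analyzed this method for maps from a planar domain into a convex curve. They showed that near a regular harmonic map there is a locally unique discrete solution, with error $O(h)$. Bartels, Palus and Wang [6] extended this to regular, strictly stable maps into spheres for $d\le3$. Estimates of the same local nature hold for manifold valued elements [9]. For arbitrary discrete solutions of bounded energy, compactness arguments give weak convergence of subsequences to weakly harmonic maps, cf. [5]. They give no rate, and no regularity of the limit when $d=3$.

The experiments in [13, Section 7] raise the global question. For a smooth map into $S^1$ the computed solution appeared to be independent of the initial guess, while for a singular map several solutions were found. In the singular case the authors used a simplified Newton iteration, whose global convergence they asserted without proof.

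We call a discrete solution *stable* if it satisfies the second order necessary condition for a minimum. Some such restriction is needed. If $g$ is constant, for instance, every field with interior nodal values $\pm g$ solves the discrete equations. Our results hold on quasi-uniform meshes that satisfy the sign condition (2.4), and they depend on the dimension of the sphere.

* **For $k\ge3$ there are no spurious stable solutions.** The multipliers of all stable discrete solutions are uniformly bounded in $L^2$, and these solutions approach the set of stable harmonic maps of class $H^2$. For generic $g$ this set is finite. For small $h$ it is then in one-to-one correspondence with the stable discrete solutions, with error $O(h)$. We assume neither an energy bound nor closeness to an exact solution (Theorems 4.1 and 5.1–5.3).
* **For $k=d=2$ the same holds below the energy of one bubble**, that is, for solutions of energy at most $\ell<E_{\min}+4\pi$. For the correspondence, $\ell$ must not itself be the energy of a stable harmonic map.
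* **For $k=1$, on the meshes used in [13], the conclusion is false for all smooth boundary data.** There are strict discrete local minima with vortices at arbitrarily prescribed positions (Theorem 7.1).

We also prove the global convergence asserted in [13], and show that the limit is stable for almost every initial guess (Theorem 6.1). Thus, for $k\ge3$, generic data and small $h$, almost every initial guess leads to an $O(h)$ approximation of a local minimum of (1.1). Our error analysis does not cover $k=2$, $d=3$, or energies from $E_{\min}+4\pi$ upwards when $k=d=2$.

The key step is Theorem 3.1. It shows that for $k\ge3$ a stable solution minimizes the energy up to a universal factor, on every set of nodes. The proof averages the second variation over a family of test fields. Such averaging is classical in the regularity theory of minimizing and stable stationary maps [22, 18, 17]. That theory rests on the monotonicity formula, which is not available for discrete solutions. Averaging has also been used to exclude spurious minima in synchronization problems on graphs without boundary data [19, 20]. Our test fields are adapted to an arbitrary comparison map, and this leads to estimates that are local and independent of the mesh size.

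Section 2 fixes the notation. The comparison inequality is proved in Section 3, and the bound for the multiplier in Section 4. Section 5 contains the error analysis, Section 6 treats the iteration, and Section 7 is devoted to the circle.

## 2 Notation and preliminaries

The norm and seminorm of $H^m(\Omega)$ are $\|\cdot\|_m$ and $|\cdot|_m$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. We write $\Omega_r(x)=\Omega\cap B_r(x)$, and $\operatorname{avg}_G$ for the mean value over $G$. Unless otherwise stated, the positive constants $c,C$ may depend on $\Omega$, $g$, $k$, the level $\ell$ and the mesh regularity, but not on $h$ or on the discrete solution.

By a *harmonic map* we mean a solution $u\in H^2$ of
$$-\Delta u+\lambda u=0,\quad |u|=1\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{2.1}$$
Then $\lambda=-|\nabla u|^2\in L^3$. Let
$$a(\lambda;v,w)=\langle\nabla v,\nabla w\rangle+\langle v\cdot w,\lambda\rangle,\qquad Z_u=\{v\in H_0^1:\ u\cdot v=0\}.$$
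The map is *stable* if $a(\lambda;v,v)\ge0$ on $Z_u$, and *strictly stable* if equality holds only for $v=0$. An $H^1$ map into $S^k$ is *weakly harmonic* if $-\Delta u=|\nabla u|^2u$ in the sense of distributions. By [8], this is equivalent to
$$\operatorname{div}\big((\nabla u)^tAu\big)=0\quad\text{for all skew symmetric matrices }A. \tag{2.2}$$

Let $\{\mathcal T_h\}$, $h\le1$, be a shape regular and quasi-uniform family of triangulations, with maximal diameter $h$ and node set $\mathcal N_h$. The continuous piecewise linear functions form the space $V_h$, with nodal basis $\{\varphi_z\}$ and nodal interpolant $\pi_h$. The vector valued version is $\mathbf V_h$. The subscripts $0$ and $g$ indicate the boundary values $0$ and $\pi_hg$. The discrete problem is to find $(u_h,\lambda_h)\in\mathbf V_{h,g}\times V_{h,0}$ with
$$\langle\nabla u_h,\nabla v\rangle+\langle\pi_h(u_h\cdot v),\lambda_h\rangle=0\quad(v\in\mathbf V_{h,0}),\qquad |u_h|=1\ \text{ on }\mathcal N_h. \tag{2.3}$$
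Stability and strict stability are defined as before, in terms of
$$a_h(\lambda_h;v,w)=\langle\nabla v,\nabla w\rangle+\langle\pi_h(v\cdot w),\lambda_h\rangle,\qquad Z_h=\{v\in\mathbf V_{h,0}:\ u_h\cdot v=0\text{ on }\mathcal N_h\}.$$
Every local minimum of $E$ under the nodal constraint is a stable solution.

On an edge with endpoints $z,y$ we put
$$\delta v=v_z-v_y,\qquad \bar v=\tfrac12(v_z+v_y),\qquad \omega=\omega_{zy}=-\langle\nabla\varphi_z,\nabla\varphi_y\rangle .$$
A sum without an index runs over the edges. Then $\delta(vw)=\bar v\,\delta w+\bar w\,\delta v$ and $\langle\nabla v,\nabla w\rangle=\sum\omega\,\delta v\,\delta w$. We assume that
$$\omega_{zy}\ge0\quad\text{for every edge with an interior endpoint.} \tag{2.4}$$
This condition is familiar from the projection method [5]. It holds for planar Delaunay triangulations, and for tetrahedral meshes without obtuse dihedral angles.

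The edge formula also holds on each element $T$, with weights $|\omega^T|\le Ch^{d-2}$. Hence, for $f,v,w\in V_h$,
$$\Big|\sum\omega\,\bar f\,\delta v\,\delta w-\int_\Omega f\,\nabla v\cdot\nabla w\Big|\le Ch\int_\Omega|\nabla f||\nabla v||\nabla w|. \tag{2.5}$$
Elementwise interpolation and inverse estimates give
$$\|\pi_h(v\cdot w)-v\cdot w\|_0\le C\min\{h\|v\|_{L^\infty},\,h^{1/2}|v|_1\}\,|w|_1,\qquad v,w\in\mathbf V_h. \tag{2.6}$$

Let $u=u_h$ solve (2.3). Put $\gamma=\gamma_{zy}=u_z\cdot u_y=1-\frac12|\delta u|^2$, and let $\mu_z=-\langle\lambda_h,\varphi_z\rangle$ at the interior nodes. Then
$$\sum\omega\,\delta u\cdot\delta v=\sum_z\mu_z\,u_z\cdot v_z\quad(v\in\mathbf V_{h,0}),\qquad \mu_z=\sum_y\omega_{zy}(1-\gamma_{zy}). \tag{2.7}$$
Consequently,
$$|\mu_z|\le C\int_{\operatorname{supp}\varphi_z}|\nabla u_h|^2,\qquad \|\lambda_h\|_0^2\le Ch^{-d}\sum_z\mu_z^2\le C\int_\Omega|\nabla u_h|^4. \tag{2.8}$$

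Finally, take $v=\pi_h(\varphi Au)$ in (2.7), with $A$ skew symmetric and $\varphi\in V_{h,0}$. This gives $\sum\omega\,\delta\varphi\;\delta u\cdot A\bar u=0$. By (2.2), (2.5) and (2.6), a weak $H^1$ limit of discrete solutions as $h\to0$ has values in $S^k$ and is weakly harmonic. This argument is local, and it also applies to dilated meshes whose size tends to zero.

## 3 The second order condition

In this section $u=u_h$ is a stable solution of (2.3). For a set $U$ of interior nodes, $\sum_U$ denotes the sum over the edges with at least one endpoint in $U$.

**Theorem 3.1** *Let $k\ge2$. Let $v\in\mathbf V_h$ satisfy $|v|\le1$, and $v=u$ at all nodes outside $U$. Put $X^2=\sum_U\omega|\delta u|^2$ and $Y^2=\sum_U\omega|\delta v|^2$. Then*
$$(k-2)X^2+\frac12\sum\nolimits_U\omega\,|\delta u|^2|\delta(u-v)|^2\le\big(3k-3+|k-3|\big)XY+kY^2. \tag{3.1}$$
*In particular, $X^2\le42\,Y^2$ if $k\ge3$.*

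Note that $v$ need not satisfy the constraint. The proof rests on the following form of the second order condition, for which (2.4) is not needed.

**Lemma 3.1** *For every $e\in\mathbf V_{h,0}$, with $p=\pi_h(u\cdot e)$,*
$$\sum\omega\Big[(k-1)(\bar u\,\delta p-\bar p\,\delta u)\cdot\delta e+\gamma\,|\delta e|^2\Big]\ge0. \tag{3.2}$$

*Proof.* Write $Q(w)=a_h(\lambda_h;w,w)$ for scalar or vector valued $w$ vanishing on $\partial\Omega$. By (2.7),
$$Q(w)=\sum\omega|\delta w|^2-\sum_z\mu_z|w_z|^2=\sum\omega\big[\gamma(|w_z|^2+|w_y|^2)-2w_z\cdot w_y\big]. \tag{3.3}$$
Let $\xi_0,\dots,\xi_k$ be an orthonormal basis of $\mathbb R^{k+1}$, and define
$$w^i_z=p_z\xi_i-(u_z\cdot\xi_i)e_z .$$
Then $w^i\in Z_h$. For any two nodes, equal or not,
$$\sum_iw_z^i\cdot w_y^i=(k-1)p_zp_y+(u_z\cdot u_y)(e_z\cdot e_y).$$
Stability and (3.3) therefore give
$$0\le\sum_iQ(w^i)=(k-1)Q(p)+\sum\omega\gamma|\delta e|^2 .$$
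Testing (2.7) with $\pi_h(pe)$ yields $\sum_z\mu_zp_z^2=\sum\omega\,\delta u\cdot(\bar e\,\delta p+\bar p\,\delta e)$. Since $\delta p=\bar e\cdot\delta u+\bar u\cdot\delta e$, it follows that $Q(p)=\sum\omega(\bar u\,\delta p-\bar p\,\delta u)\cdot\delta e$. ∎

*Proof of Theorem 3.1.* Take $e=u-v$ in (3.2). Only edges that meet $U$ contribute. Let $P=\sum_U\omega\,\delta u\cdot\delta v$, so that $|P|\le XY$. Since $\bar u\cdot\delta u=0$, (2.7) shows that
$$\sum\omega(\bar u\,\delta p-\bar p\,\delta u)\cdot\delta u=-\sum\omega\,\bar p\,|\delta u|^2=-\sum_z\mu_zp_z=-\sum\omega\,\delta u\cdot\delta e=P-X^2 .$$
At the nodes $p=1-u\cdot v$. Hence $0\le p\le2$ and $|\delta p|\le|\delta u|+|\delta v|$, which gives
$$\Big|\sum\omega(\bar u\,\delta p-\bar p\,\delta u)\cdot\delta v\Big|\le3XY+Y^2 .$$
Moreover,
$$\sum\omega\gamma|\delta e|^2=X^2-2P+Y^2-\tfrac12\sum\omega|\delta u|^2|\delta e|^2.$$
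Inserting these three relations in (3.2) proves (3.1). For $k\ge3$ we obtain $X^2\le6XY+3Y^2$, and so $X\le(3+\sqrt{12})Y$. ∎

Let $k\ge3$, let $v\in\mathbf V_{h,g}$ satisfy $|v|\le1$, and suppose that $v=u_h$ outside a measurable set $G\subset\Omega$. Choose $U=\{z:v_z\ne u_z\}$. Then $\int_G(|\nabla u_h|^2-|\nabla v|^2)=X^2-Y^2$ and $Y^2\le C\int_G|\nabla v|^2$. Therefore
$$\int_G|\nabla u_h|^2\le C\int_G|\nabla v|^2. \tag{3.4}$$
In particular, the choice $v=\pi_hg$ gives $E(u_h)\le C$.

**Remark 3.1** For large $k$, (3.4) does not require the sign condition. Let $\Gamma$ be the least constant such that $\sum\omega^T\gamma|\delta u|^2\le\Gamma\int_T|\nabla u|^2$ for all elements $T$ and all unit nodal vectors. It is finite by shape regularity. Repeat the proof element by element, with $X,Y$ the $L^2$ norms of $\nabla u,\nabla v$ on the support of $u-v$. The result is $(k-1-\Gamma)X^2\le C(XY+Y^2)$. For $k\ge3$, Sections 4 and 5 use (2.4) only through (3.4). Their results therefore hold on every shape regular, quasi-uniform family if $k\ge3$ and $k>1+\Gamma$.

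## 4 A uniform bound for the multiplier

In Sections 4 and 5 we assume one of the following:

* **(A)** $k\ge3$, $d\in\{2,3\}$ and $\ell=\infty$;
* **(B)** $k=d=2$ and $\ell<E_{\min}+4\pi$.

Let $\mathcal S_h$ be the set of stable solutions of (2.3) with $E(u_h)\le\ell$.

**Theorem 4.1** *In cases (A) and (B), every $u_h\in\mathcal S_h$ satisfies $\|\lambda_h\|_0+\|u_h\|_{W^{1,4}}\le C$.*

The proof requires four lemmas. For $x\in\bar\Omega$ we use the notation
$$\Lambda=1+\|\lambda_h\|_0,\qquad\Phi(x,r)=r^{2-d}\int_{\Omega_r(x)}|\nabla u_h|^2,\qquad\kappa(\rho)=\sup_{x\in\bar\Omega,\ r\le\rho}\Phi(x,r).$$
The first lemma shows that $\Lambda$ can be large only if the energy concentrates.

**Lemma 4.1** *For every solution of (2.3) there is a field $\tilde u\in H^2$ such that*
$$\|\tilde u\|_2+h^{-1}|u_h-\tilde u|_1+\|u_h\|_{W^{1,4}}\le C\Lambda. \tag{4.1}$$
*Furthermore,*
$$\|\lambda_h\|_0^2\le C\kappa(\rho)\big(\Lambda^2+\rho^{-2}E(u_h)\big),\qquad0<\rho\le1. \tag{4.2}$$

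*Proof.* Define $f\in\mathbf V_{h,0}$ by $\langle f,v\rangle=\langle\nabla u_h,\nabla v\rangle$ for $v\in\mathbf V_{h,0}$. By (2.3), $\|f\|_0\le C\|\lambda_h\|_0$. Let $\tilde u$ solve $-\Delta\tilde u=f$, with $\tilde u=g$ on $\partial\Omega$. Since $\Omega$ is convex, $\|\tilde u\|_2\le C\Lambda$. Galerkin orthogonality gives $|u_h-\tilde u|_1\le|\pi_h\tilde u-\tilde u|_1\le Ch\Lambda$. An inverse estimate for $u_h-\pi_h\tilde u$ completes the proof of (4.1).

For (4.2) we use the device of Hedberg [11]. Let $H$ be the Hardy–Littlewood maximal function of $|D^2\tilde u|+h^{-1}|\nabla(u_h-\tilde u)|$, extended by zero. Then $\|H\|_0\le C\Lambda$. We claim that for almost every $x$ and all $r\le1$,
$$|\nabla u_h(x)|\le C\operatorname{avg}_{\Omega_r(x)}|\nabla u_h|+CrH(x).$$
For $r\le h$ this holds without the last term, because $\nabla u_h$ is piecewise constant. For $r>h$, start from the mean over $\Omega_h(x)$ and replace $u_h$ by $\tilde u$, at a cost of $ChH(x)$. Next pass from radius $h$ to radius $r$ in dyadic steps. By Poincaré's inequality on the convex sets $\Omega_s(x)$, this costs $CrH(x)$. Replacing $\tilde u$ by $u_h$ again proves the claim.

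For $r\le\rho$ the first term on the right is at most $C_1\kappa^{1/2}/r$, where $\kappa=\kappa(\rho)$. If $|\nabla u_h(x)|>2C_1\kappa^{1/2}/\rho$, we choose $r=2C_1\kappa^{1/2}/|\nabla u_h(x)|$ and find $|\nabla u_h(x)|^2\le C\kappa^{1/2}H(x)$. Hence, almost everywhere,
$$|\nabla u_h|^4\le C\kappa\,(H^2+\rho^{-2}|\nabla u_h|^2).$$
Integration and (2.8) give (4.2). ∎

The next lemma will be applied to limits of rescaled discrete solutions. Let $B=B_1(0)$.

**Lemma 4.2** *Let $u\in H^1(B;\mathbb R^{k+1})$, $k\ge3$. Assume either that $K=B$, or that $K$ is an open convex subset of a half of $B$ and $u$ equals a constant $u_0$ on $B\setminus K$. Assume also that one of the following holds:*

*(i) $\Delta u=0$ in $K$;*

*(ii) $|u|=1$, $u$ is weakly harmonic in $K$, and for all $e\in H_0^1(K)\cap L^\infty$, with $p=u\cdot e$,*
$$(k-1)\int\sum_i(u\,\partial_ip-p\,\partial_iu)\cdot\partial_ie+\int|\nabla e|^2\ge0. \tag{4.3}$$

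*Then, with an absolute constant $C$,*
$$\rho^{2-d}\int_{B_\rho}|\nabla u|^2\le C\rho^{1/4}\int_B|\nabla u|^2,\qquad0<\rho\le1.$$

*Proof.* Let $r=|x|$. Put $m(r)=\operatorname{avg}_{\partial B_r}u$ if $K=B$, and $m(r)=u_0$ otherwise. Let $W(r)=\operatorname{avg}_{\partial B_r}|u-m|^2$. The first nonzero eigenvalue of $S^{d-1}$ and the first Dirichlet eigenvalue of a hemisphere both equal $d-1$. Thus, for almost every $r$,
$$(d-1)W\le r^2\operatorname{avg}_{\partial B_r}|\nabla u|^2,\qquad W'=2\operatorname{avg}_{\partial B_r}(u-m)\cdot u_r. \tag{4.4}$$
We first show that every radial $\phi\in C_0^\infty(B)$ satisfies
$$\int_B\big(\phi^2|\nabla u|^2+\phi\phi'W'\big)\le3\int_B\phi'^2\,W. \tag{4.5}$$
In case (i), $m$ is constant, and testing the equation with $\phi^2(u-m)$ shows that the left side is zero.

In case (ii), let $b(r)=-\int_r^1\phi'(s)m(s)\,ds$ and $e=\phi u-b$. This field is admissible in (4.3); if $K\ne B$, it equals $\phi(u-u_0)$. With $q=u\cdot(u-m)$ we have
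$$\partial_ie=\phi\,\partial_iu+(u-m)\,\partial_i\phi,\qquad p=\phi-u\cdot b,\qquad\partial_ip=q\,\partial_i\phi-b\cdot\partial_iu .$$
The first integral in (4.3) is therefore
$$I=\int\big(q^2\phi'^2-q\phi'\,u_r\cdot b-p\phi|\nabla u|^2+p\phi'\,u_r\cdot m\big).$$
Testing the harmonic map equation with $\phi e$ gives
$$\int p\phi|\nabla u|^2=\int\big(\phi^2|\nabla u|^2-\phi\phi'\,u_r\cdot m-\phi'\,u_r\cdot b\big).$$
Hence
$$I=\int\big(q^2\phi'^2-\phi^2|\nabla u|^2+2\phi\phi'\,u_r\cdot m\big)+\int\phi'\big[(u\cdot m)(u_r\cdot b)-(u\cdot b)(u_r\cdot m)\big].$$
The last integral vanishes. If $K\ne B$, this is because $b$ is parallel to $m$. If $K=B$, the bracket has mean zero on almost every sphere $\partial B_r$, by (2.2).

By (4.4), $W'=-2\operatorname{avg}_{\partial B_r}u_r\cdot m$. Denoting the left side of (4.5) by $N$, we thus have
$$I=\int q^2\phi'^2-N,\qquad\int|\nabla e|^2=N+\int\phi'^2W .$$
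Since $|q|\le|u-m|$, (4.3) gives $(k-2)N\le k\int\phi'^2W$, and (4.5) follows.

After an integration by parts, (4.5) reads
$$\int_B\phi^2|\nabla u|^2\le\int_B\big(3\phi'^2+\tfrac12\Delta(\phi^2)\big)W.$$
Choose $\phi=\chi\,(r^2+\rho^2)^{-s/2}$, where $s=\frac{d-2}2+\frac18$ and $\chi$ is a fixed radial cutoff equal to one on $B_{1/2}$. On $B_{1/2}$,
$$3\phi'^2+\tfrac12\Delta(\phi^2)\le\big(3s^2+\tfrac s4\big)\frac{\phi^2}{r^2}\le\frac34(d-1)\frac{\phi^2}{r^2},$$
because $3s^2+s/4$ equals $5/64$ for $d=2$ and $85/64$ for $d=3$. Using (4.4), we conclude that $\int_{B_{1/2}}\phi^2|\nabla u|^2\le C\int_B|\nabla u|^2$. For $\rho\le1/2$ we have $\phi^2\ge c\rho^{2-d-1/4}$ on $B_\rho$, and the assertion follows. For $\rho>1/2$ it is trivial. ∎

We shall use the following comparison fields. Fix $x\in\bar\Omega$, $s>0$ and $t\ge4h$. Let $b=\pi_hg$; if $B_{s+t}(x)\subset\Omega$, then $b$ may instead be a constant with $|b|\le1$. Choose $\eta\in V_h$ with $0\le\eta\le1$ and $|\nabla\eta|\le C/t$, equal to one on $\Omega_s(x)$ and to zero outside $\Omega_{s+t}(x)$. The field
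$$v=u_h-\pi_h\big(\eta(u_h-b)\big)$$
belongs to $\mathbf V_{h,g}$ and satisfies $|v|\le1$. Moreover,
$$\int_{\Omega_{s+t}}|\nabla v|^2\le C\int_{\Omega_{s+t}\setminus\Omega_s}\big(|\nabla u_h|^2+t^{-2}|u_h-b|^2\big)+C\int_{\Omega_{s+t}}|\nabla b|^2. \tag{4.6}$$
Since $\pi_hg$ is bounded in $W^{1,6}$, it is uniformly Hölder continuous, and
$$\int_{\Omega_r}|\nabla\pi_hg|^2\le Cr^{d-1},\qquad r\le1. \tag{4.7}$$

**Lemma 4.3** *In case (A) there is an $\alpha>0$ such that $\kappa(\rho)\le C\rho^\alpha$ for all $u_h\in\mathcal S_h$ and $\rho\le1$.*

*Proof.* We combine a hybrid inequality of the type used in [10] with a compactness argument which, as in [4], stops at the smallest scale of the problem.

Divide $B_{2r}(x)\setminus B_r(x)$ into $M$ shells of equal width. Apply (3.4) and (4.6) with the shell of least energy. For a sufficiently large fixed $M$, and $r\ge4Mh$, this gives
$$\Phi(x,r)\le\tfrac12\Phi(x,2r)+Cr^{-d}\int_{\Omega_{2r}(x)}\big(|u_h-b|^2+r^2|\nabla b|^2\big). \tag{4.8}$$

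Put $\Psi(x,r)=\max\{\Phi(x,r),r^{1/2}\}$. Call $(x,r)$ an interior pair if $B_r(x)\subset\Omega$, and a boundary pair if $x\in\partial\Omega$. We claim that there are $\theta\le1/4$, $L\ge1$ and $r_0>0$ such that, for all pairs of either kind,
$$\Psi(x,\theta r)\le\tfrac12\Psi(x,r)\qquad\text{if }Lh\le r\le r_0. \tag{4.9}$$

Consider any sequence of stable solutions $u_j$ and pairs $(x_j,r_j)$ of one kind, with $r_j\to0$ and $h_j/r_j\to0$. Let $\varepsilon_j^2=\Psi(x_j,r_j)$. Rescale $B_{r_j}(x_j)$ to $B$, keeping the names of the functions. Let $b_j$ be the mean of $u_j$ over $B$ for interior pairs, and the rescaled $\pi_{h_j}g$ for boundary pairs. By (4.7), $\int|\nabla b_j|^2\le Cr_j=o(\varepsilon_j^2)$.

Extend $w_j=(u_j-b_j)/\varepsilon_j$ by zero to $B$. It has mean zero or vanishes on a half ball, so it is bounded in $H^1(B)$. After passing to a subsequence, we may assume the following:

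* $w_j\to w$ weakly in $H^1(B)$ and strongly in $L^2(B)$, with $\int_B|\nabla w|^2\le1$;
* $\varepsilon_j\to\varepsilon\in[0,\infty]$, and $b_j$ converges uniformly to a constant $u_0$;
* the rescaled convex sets $\Omega_{r_j}(x_j)$ converge in the Hausdorff distance to an open convex set $K$ as in Lemma 4.2, and $w=0$ outside $K$.

If $\varepsilon=\infty$, then $w=0$. If $\varepsilon=0$, then (2.7) and (2.8) give $|\int\nabla u_j:\nabla\pi\varphi|\le C\varepsilon_j^2\|\varphi\|_{L^\infty}$ for $\varphi\in C_0^\infty(K)$ and large $j$, where $\pi$ interpolates on the rescaled mesh. Hence $\Delta w=0$ in $K$.

If $0<\varepsilon<\infty$, then $u=u_0+\varepsilon w$ has unit length and is weakly harmonic in $K$. Apply (3.2) to the interpolant of $e\in C_0^\infty(K)$. The corresponding functions $p_j$ converge to $u\cdot e$, weakly in $H^1$ and strongly in $L^2$. By (2.5), replacing the sums by integrals and $\gamma$ by one causes an error $O(h_j/r_j)$. In the limit we obtain (4.3). It extends to $e\in H_0^1(K)\cap L^\infty$ by approximation with uniformly bounded smooth fields.

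In all three cases $w$ satisfies the estimate of Lemma 4.2. Let $A(\rho)=\limsup\varepsilon_j^{-2}\Phi(x_j,\rho r_j)$. Use (4.8), with $b$ the mean over the larger ball for interior pairs and $b=\pi_hg$ for boundary pairs. Poincaré's inequality for $w$ gives
$$A(\rho)\le\tfrac12A(2\rho)+C\rho^{1/4}\quad(\rho\le\tfrac12),\qquad A(1)\le1 .$$
The constant does not depend on the sequence. There is therefore a fixed $\theta=2^{-n}\le1/4$ with $A(\theta)\le1/4$. If (4.9) failed with this $\theta$ for every $L$ and $r_0$, we could find a sequence as above with $A(\theta)\ge1/2$. This proves (4.9).

Let $\theta^\alpha=1/2$, and recall that $E(u_h)\le C$. Iterating (4.9) gives $\Psi(x,r)\le Cr^\alpha$ for $x\in\partial\Omega$ and $Lh\le r\le2$. For $x\in\Omega$, put $R=\min\{r_0,\operatorname{dist}(x,\partial\Omega)\}$. If $\max\{R,Lh\}\le r\le1$, the same bound follows from the energy bound, or from the ball of radius $2r$ about a nearest boundary point. If $Lh\le r<R$, it follows by iterating (4.9) from the radius $R$. Finally, the bound at radius $Lh$ implies $|\nabla u_h|^2\le Ch^{\alpha-2}$, which covers $r<Lh$. ∎

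For $k=2$ the first term in (3.1) disappears. The second term still rules out concentration at the scale of the mesh.

**Lemma 4.4** *In case (B), $h\|\lambda_h\|_0\to0$ as $h\to0$, uniformly on $\mathcal S_h$.*

*Proof.* Fix an interior node $z$. If $\operatorname{dist}(z,\partial\Omega)\ge h^{1/2}$, let $x=z$ and consider dyadic radii $r\in[4h,h^{1/2}/2]$. Otherwise, let $x$ be a nearest boundary point and consider dyadic radii $r\in[4h^{1/2},h^{1/4}]$. In either case, one of the sets $\Omega_{2r}(x)\setminus\Omega_r(x)$ carries energy at most $C/|\log h|$.

Use (4.6) with $s=t=r$. In the first case, $b$ is the mean of $u_h$ over this annulus. In the second case, $b=\pi_hg$, and the zero extension of $u_h-b$ vanishes on half of the annulus. Let $U$ consist of the interior nodes where $\eta\ne0$. By Poincaré's inequality and (4.7), the quantities in Theorem 3.1 satisfy $X\le C$ and $Y^2\le C/|\log h|$. On each edge at $z$, (3.1) gives
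$$\omega|\delta u_h|^4\le2\omega|\delta u_h|^2|\delta(u_h-v)|^2+8\omega|\delta v|^2\le CY .$$
Since $0\le\omega\le C$, it follows that $\max_z\mu_z\to0$. By (2.8), $h^2\|\lambda_h\|_0^2\le CE(u_h)\max_z\mu_z$. ∎

*Proof of Theorem 4.1.* By (4.1), it suffices to bound $\Lambda$. In case (A), the bound follows from (4.2) and Lemma 4.3, with a sufficiently small fixed $\rho$.

In case (B), suppose that $\Lambda_j\to\infty$ along a sequence $u_j\in\mathcal S_{h_j}$. Then $h_j\to0$ by (2.8). Put $\rho_j=1/\Lambda_j$, so that $h_j/\rho_j\to0$ by Lemma 4.4. By (4.2), there are points $x_j$ with $\int_{\Omega_{\rho_j}(x_j)}|\nabla u_j|^2\ge c$.

Dilate by the factor $1/\rho_j$ about $x_j$. We may pass to a subsequence and move the centers by $O(\rho_j)$, so that on each fixed ball the dilated domains eventually coincide with one set $K$. This set is the plane, a half plane or a convex sector.

By (4.1), the gradients of the dilated fields $\tilde u_j$ are bounded in $H^1$. They differ from the gradients of the dilated $u_j$ by $O(h_j/\rho_j)$ in $L^2$. A subsequence of the dilated $u_j$ therefore converges strongly in $H^1(K\cap B_R)$, for every $R$. The limit $w$ is a nonconstant weakly harmonic map with $\nabla w\in H^1(K)$, and it is constant on $\partial K$.

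If $K\ne\mathbb R^2$, let $\nu$ be the outer normal and choose a vector $\xi$ with $\xi\cdot\nu<0$ on $\partial K$. Integrating the identity $\Delta w\cdot\partial_\xi w=0$ over $K$ gives $\int_{\partial K}|\partial_\nu w|^2\,\xi\cdot\nu=0$. Hence $\nabla w=0$ on $\partial K$, and the extension of $w$ by a constant is harmonic in $\mathbb R^2$.

A nonconstant harmonic map $\mathbb R^2\to S^2$ of finite energy extends to a branched conformal map $S^2\to S^2$, and so has energy at least $4\pi$, cf. [21]. Let $u$ be a weak limit point of the original sequence $u_j$. It is admissible in (1.1). Since the energy of $w$ comes from balls shrinking to a point,
$$\ell\ge E(u)+4\pi\ge E_{\min}+4\pi.$$
This contradicts (B). ∎

## 5 The set of stable discrete solutions

Let $\mathcal S$ be the set of stable harmonic maps with $E(u)\le\ell$. The first result requires no nondegeneracy.

**Theorem 5.1** *Assume (A) or (B). Every sequence $u_h\in\mathcal S_h$ with $h\to0$ has a subsequence that converges in $H^1$ and uniformly to some $u\in\mathcal S$. Along this subsequence, $\lambda_h\to\lambda$ weakly in $L^2$.*

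*Proof.* Suppose that $v_h\rightharpoonup v$ and $w_h\rightharpoonup w$ in $H^1$, and that $\lambda_h\rightharpoonup\lambda$ in $L^2$. By (2.6) and the compactness of the embedding $H^1\subset L^4$,
$$\langle\pi_h(v_h\cdot w_h),\lambda_h\rangle\to\langle v\cdot w,\lambda\rangle. \tag{5.1}$$
By Theorem 4.1, we may assume that $u_h\to u$ uniformly and weakly in $W^{1,4}$, and that $\lambda_h\rightharpoonup\lambda$ in $L^2$. Passing to the limit in (2.3) gives (2.1), and $u\in H^2$ because $\Omega$ is convex. Testing (2.3) with $u_h-\pi_hu$ gives strong convergence in $H^1$.

For $\varphi\in C_0^\infty$, let $v_h=\pi_h(\varphi-(u_h\cdot\varphi)u_h)\in Z_h$. The interpolated field has elementwise second derivatives bounded by $C(1+|\nabla u_h|^2)$, which is bounded in $L^2$. Hence $v_h\to v=\varphi-(u\cdot\varphi)u$ in $H^1$, and (5.1) gives $a(\lambda;v,v)\ge0$. Such fields $v$ are dense in $Z_u$, because multiplication by $u$ is bounded on $H^1_0$. ∎

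We now come to the main result.

**Theorem 5.2** *Assume (A) or (B), and suppose that every $u\in\mathcal S$ is strictly stable and satisfies $E(u)<\ell$. Then $\mathcal S$ is finite. For all sufficiently small $h$ there is a bijection $u\mapsto u_h$ from $\mathcal S$ onto $\mathcal S_h$ such that*
$$\|u-u_h\|_1+\|\lambda-\lambda_h\|_{-1}\le Ch. \tag{5.2}$$
*Moreover, $a_h(\lambda_h;v,v)\ge c\|v\|_1^2$ on $Z_h$ for every $u_h\in\mathcal S_h$.*

**Lemma 5.1** *If $u$ is strictly stable, there are $\beta,\tau>0$ such that $a(\lambda;v,v)\ge2\beta\|v\|_1^2$ for all $v\in H_0^1$ with $\|u\cdot v\|_{L^1}\le\tau\|v\|_1$.*

*Proof.* Otherwise there are $v_j$ with $|v_j|_1=1$, $u\cdot v_j\to0$ in $L^1$ and $\limsup a(\lambda;v_j,v_j)\le0$. A weak limit point $v$ belongs to $Z_u$ and satisfies $|v|_1\le1$ and $\langle|v|^2,\lambda\rangle\le-1$. Thus $v\ne0$ and $a(\lambda;v,v)\le0$, which is impossible. ∎

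*Proof of Theorem 5.2.* Unit vectors satisfy $u\cdot(v-u)=-\frac12|v-u|^2$. Therefore
$$E(v)-E(u)=\tfrac12a(\lambda;v-u,v-u),\qquad E(v_h)-E(u_h)=\tfrac12a_h(\lambda_h;v_h-u_h,v_h-u_h). \tag{5.3}$$
Here $u$ and $u_h$ solve (2.1) and (2.3), $v$ is admissible in (1.1), and $v_h\in\mathbf V_{h,g}$ has unit nodal values.

*Existence.* We argue as in [15]. By (5.3) and Lemma 5.1, each $u\in\mathcal S$ is the unique minimizer of (1.1) among the maps with $\|v-u\|_0\le\tau$. Let $u_h$ minimize $E$ over the fields in $\mathbf V_{h,g}$ that have unit nodal values and lie in this ball. For small $h$ the field $\pi_hu$ is a competitor, so $\limsup E(u_h)\le E(u)$. By (2.6), weak limit points of $u_h$ have unit length. It follows that $u_h\to u$ in $H^1$. For small $h$ the additional constraint is thus inactive, and $u_h\in\mathcal S_h$.

*Uniqueness.* Let $u_h\in\mathcal S_h$ be any sequence converging to some $u\in\mathcal S$ as in Theorem 5.1. By (5.1),
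$$\sup_{0\ne v\in\mathbf V_{h,0}}\frac{|a_h(\lambda_h;v,v)-a(\lambda;v,v)|}{\|v\|_1^2}\to0 .$$
Let $w_h\in\mathbf V_h$ converge uniformly to $u$. If $v\in\mathbf V_{h,0}$ and $w_h\cdot v=0$ on $\mathcal N_h$, then (2.6) gives $\|u\cdot v\|_0\le o(1)\|v\|_1$. For such $v$ and small $h$, Lemma 5.1 implies
$$a(\lambda;v,v)\ge0,\qquad a_h(\lambda_h;v,v)\ge\beta\|v\|_1^2. \tag{5.4}$$
The choice $w_h=u_h$ gives coercivity on $Z_h$.

If a second sequence $u_h'\in\mathcal S_h$ has the same limit, take $v=u_h'-u_h$ and $w_h=\frac12(u_h+u_h')$. By (5.3) and (5.4), both $E(u_h')-E(u_h)$ and its negative are at least $\frac\beta2\|v\|_1^2$. Thus $u_h'=u_h$ for small $h$.

*The bijection.* By the existence step and Theorem 4.1, $\mathcal S$ is bounded in $H^1$. If it were infinite, it would contain a sequence of distinct maps $u^n$ converging in $L^2$. Approximate $u^n$ and $u^{n+1}$ on a common, sufficiently fine mesh. This produces two termwise distinct sequences of stable discrete solutions with the same limit, contrary to Theorem 5.1 and uniqueness.

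Hence $\mathcal S$ is finite, and $u\mapsto u_h$ is injective for small $h$. If it failed to be onto along a sequence $h\to0$, Theorem 5.1 applied to the omitted solutions would again contradict uniqueness.

*The error estimate.* Put $e=\pi_hu-u_h$ and $w_h=\frac12(\pi_hu+u_h)$. Then $w_h\cdot e=0$ on $\mathcal N_h$, and $a(\lambda;u,e)=0$. By (5.3), (5.4) and (2.6),
$$\begin{aligned}\tfrac\beta2\|e\|_1^2&\le E(\pi_hu)-E(u_h)=\langle\nabla w_h,\nabla e\rangle\\&=a(\lambda;\pi_hu-u,e)-\tfrac12a(\lambda;e,e)-\langle w_h\cdot e,\lambda\rangle\le Ch\|e\|_1 .\end{aligned}$$
This gives the bound for $u-u_h$.

For the multiplier, let $\psi\in H_0^1$ with $\|\psi\|_1=1$. Choose $\psi_h\in V_{h,0}$ with $\|\psi_h\|_1+h^{-1}\|\psi-\psi_h\|_0\le C$. By (2.7), $\langle\lambda_h,\psi_h\rangle=-\sum\omega\,\bar\psi_h|\delta u_h|^2$. Theorem 4.1 and (2.5) now give
$$|\langle\lambda-\lambda_h,\psi\rangle|\le Ch+\Big|\int_\Omega\psi_h\big(|\nabla u_h|^2-|\nabla u|^2\big)\Big|\le Ch+\|\psi_h\|_{L^4}\|\nabla(u_h+u)\|_{L^4}|u_h-u|_1\le Ch.$$
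This completes the proof of (5.2). ∎

It remains to show that the nondegeneracy assumption is generic.

**Theorem 5.3** *For all $g$ outside a meager subset of the complete metric space $H^2(\Omega;S^k)$, every stable harmonic map is strictly stable.*

*Proof.* Let $u$ be a harmonic map, and put $P_u=I-uu^t$. On fields $\psi\in H^2$ with $u\cdot\psi=0$, the linearization of $-\Delta u-|\nabla u|^2u$ is $J\psi=P_u(-\Delta\psi+\lambda\psi)$. This operator is the restriction of
$$\mathcal L\psi=-\Delta\psi+\lambda\psi-2(\nabla u:\nabla\psi+\lambda\,u\cdot\psi)\,u .$$
As a map from $H^2\cap H_0^1$ to $L^2$, $\mathcal L$ is a compact perturbation of $-\Delta$. It also satisfies $u\cdot\mathcal L\psi=-\Delta(u\cdot\psi)$, so it induces an isomorphism on the normal components. Hence $J$ is Fredholm of index zero from $Z_u\cap H^2$ to the tangential $L^2$ fields. By symmetry, its kernel is the orthogonal complement of its range.

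We claim that $J$ is onto if the boundary condition on $\psi$ is dropped. Let $\xi$ belong to the kernel, and suppose that it is orthogonal to all $J\psi$. Green's formula gives $\int_{\partial\Omega}\psi\cdot\partial_\nu\xi=0$ for all tangential $\psi$. Since $\partial_\nu\xi$ is itself tangential, it vanishes. The zero extension of $\xi$ therefore belongs to $H^2(\mathbb R^d)$, and
$$|\Delta\xi|\le|\nabla u|^2|\xi|+2|\nabla u||\nabla\xi|,\qquad\nabla u\in L^6. \tag{5.5}$$
The classical Carleman estimate [12, Chapter VIII] provides a smooth $\phi$ such that, for large $t$ and all $H^2$ functions supported in $\bar\Omega$,
$$\sum_{j=0}^2t^{3/2-j}\|e^{t\phi}D^j\xi\|_0\le CN,\qquad N=\|e^{t\phi}\Delta\xi\|_0 .$$
The inequalities of Sobolev and Hölder then give
$$\|e^{t\phi}\xi\|_{L^6}+\|e^{t\phi}\nabla\xi\|_0\le Ct^{-1/2}N,\qquad\|e^{t\phi}\nabla\xi\|_{L^3}\le CN.$$
Split $|\nabla u|$ into a bounded function and a function of small $L^6$ norm. Then (5.5) gives $N\le N/2$ for large $t$. Thus $\xi=0$, and the claim follows.

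Let $u_0$ be harmonic with data $g_0$. The pairs $(u,g)$ of sphere valued $H^2$ maps near $(u_0,g_0)$ that agree on $\partial\Omega$ are parametrized by
$$u=\frac{u_0+g-g_0+w}{|u_0+g-g_0+w|},\qquad w\in Z_{u_0}\cap H^2 .$$
Such a map $u$ is harmonic exactly when $F(w,g)=P_{u_0}(-\Delta u-|\nabla u|^2u)$ vanishes. We have shown that at each zero of the smooth map $F$, the derivative $DF$ is onto and $\partial_wF$ is Fredholm of index zero. The projection $(w,g)\mapsto g$ of the manifold $F^{-1}(0)$ is therefore a smooth Fredholm map. By the Sard–Smale theorem [23], its critical values form a meager set. Countably many such charts cover all pairs $(u_0,g_0)$.

Consequently, for $g$ outside a meager set, $J$ is invertible on $Z_u\cap H^2$ at every harmonic map. Suppose that $u$ is stable and that $a(\lambda;v,v)=0$ for some $v\in Z_u$. Then $a(\lambda;v,\cdot)=0$ on $Z_u$. Hence $v$ is orthogonal to the range of $J$, and $v=0$. ∎

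**Remark 5.1** Strictly stable maps are strict local minima in a separable space, so there are at most countably many of them. For the data of Theorem 5.3, Theorem 5.2 therefore always applies in case (A). In case (B) it applies for all but countably many levels $\ell$.

## 6 A globally convergent iterative method

In this section $k\ge1$ is arbitrary. Let $\mathcal O$ be the set of fields in $\mathbf V_{h,g}$ with no zero nodal value. Given $u^n\in\mathcal O$, define $(u^{n+1},\lambda^{n+1})\in\mathbf V_{h,g}\times V_{h,0}$ by
$$\begin{aligned}\langle\nabla u^{n+1},\nabla v\rangle+\langle\pi_h(u^n\cdot v),\lambda^{n+1}\rangle&=0,&&v\in\mathbf V_{h,0},\\2\,u^n\cdot u^{n+1}&=1+|u^n|^2&&\text{on }\mathcal N_h .\end{aligned}\tag{6.1}$$
This is the iteration (7.5) of [13]. It has no step size or other parameter. The field $u^{n+1}=T(u^n)$ is the minimizer of $E$ under the linear constraint in (6.1). That constraint implies
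$$|u^{n+1}|^2-1=|u^{n+1}-u^n|^2\quad\text{on }\mathcal N_h, \tag{6.2}$$
so the iteration is well defined.

**Theorem 6.1** *Assume (2.4).*

*(a) For every $u^0\in\mathcal O$ the iterates converge to a solution of (2.3), and*
$$E(u^{n+1})+\tfrac12E(u^{n+1}-u^n)\le E(u^n),\qquad n\ge1. \tag{6.3}$$

*(b) For Lebesgue almost every $u^0$ the limit is stable.*

*(c) Under the assumptions of Theorem 5.2, there is a $q<1$ independent of $h$ with the following property. If $h$ is small and the limit $u_h$ belongs to $\mathcal S_h$, then $\limsup\|u^n-u_h\|_1^{1/n}\le q$.*

*Proof.* Constants in parts (a) and (b) may depend on $h$ and $u^0$.

(a) The proof of (6.3) resembles that for the projection method [3, 5], with inversion in the sphere in place of projection. Let $u=u^n$, $u^+=u^{n+1}$ and $u^*=\pi_h(u/|u|^2)$. By (6.2), $|u_z|\ge1$, and hence $|\delta u^*|=|\delta u|/(|u_z||u_y|)\le|\delta u|$. Since $u^*=u$ on $\partial\Omega$, (2.4) gives $E(u^*)\le E(u)$.

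The field $w=\frac12(u+u^*)$ satisfies the linear constraint in (6.1). Therefore
$$E(u^+)+E(w-u^+)+E(u-w)=E(w)+E(u-w)=\tfrac12\big(E(u)+E(u^*)\big)\le E(u),$$
which implies (6.3).

For the convergence of the whole sequence we use Łojasiewicz's inequality, in the manner of [1]. By (6.1)–(6.3), the pairs $x_n=(u^n,\lambda^n)$ are bounded. Let $E_\infty=\lim E(u^n)$, $t_n=E(u^n)-E_\infty$ and $s_n=|u^n-u^{n-1}|_1$, so that $s_n\to0$. The Lagrangian
$$L(v,\mu)=E(v)+\tfrac12\langle\pi_h(|v|^2-1),\mu\rangle$$
is a polynomial. By (6.1) and (6.2),
$$|\nabla L(x_n)|\le Cs_n,\qquad|L(x_n)-E(u^n)|\le Cs_n^2 .$$
On the compact set of accumulation points we have $L=E_\infty$. Near this set, Łojasiewicz's inequality states that $|L-E_\infty|^\vartheta\le C|\nabla L|$ for some $\vartheta\in[\frac12,1)$. Hence $t_n^\vartheta\le Cs_n$ for large $n$. By (6.3) and the concavity of $t^{1-\vartheta}$,
$$s_{n+1}^2\le4(t_n-t_{n+1})\le Cs_n\big(t_n^{1-\vartheta}-t_{n+1}^{1-\vartheta}\big).$$
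Thus $2s_{n+1}\le s_n+C(t_n^{1-\vartheta}-t_{n+1}^{1-\vartheta})$, and $\sum_ns_n<\infty$. So $u^n$ converges. By (6.1), $\lambda^n$ converges too, and the limit solves (2.3).

(b) We adapt the argument of [16] to the map $T$, which is not locally invertible at its fixed points. It is real analytic on the connected set $\mathcal O$. Write the first equation of (6.1) as $\sum_y\omega_{zy}(u_z^+-u_y^+)=\mu_zu_z$. The derivative $v^+=DT(u)v$ satisfies
$$\sum_y\omega_{zy}(v_z^+-v_y^+)=\dot\mu_zu_z+\mu_zv_z,\qquad u_z\cdot v_z^+=(u_z-u_z^+)\cdot v_z. \tag{6.4}$$
Suppose that $\mu_z\ne0$ and $|u_z|\ne1$ at all interior nodes. If $v^+=0$, the first equation makes $v_z$ parallel to $u_z$, and the second then gives $v_z=0$. Hence $DT(u)$ is invertible.

No $\mu_z$ vanishes identically on $\mathcal O$. If it did, $u^+$ would minimize $E$ under the constraints at the other nodes alone, and would be independent of $u_z$. This contradicts $|u_z^+|\ge|u_z|/2$. By analyticity, $DT$ is invertible almost everywhere. Preimages of null sets under $T$ are therefore null sets.

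At a solution of (2.3), (6.4) shows that $DT$ maps $\mathbf V_{h,0}$ into $Z_h$, and that
$$\langle\nabla(DT\,v),\nabla w\rangle=\sum_z\mu_z\,v_z\cdot w_z=\langle\nabla v,\nabla w\rangle-a_h(\lambda_h;v,w),\qquad v,w\in Z_h. \tag{6.5}$$
At an unstable solution, $DT$ thus has an eigenvalue larger than one. For a suitable $\sigma>1$, split $\mathbf V_{h,0}$ into invariant subspaces $W_1\ne\{0\}$ and $W_2$, on which the spectrum has modulus greater and less than $\sigma$, respectively. Choose adapted norms and a small closed ball about the solution. For points $x,y$ of this ball, $T$ preserves the relation $|(x-y)_1|\ge|(x-y)_2|$ and increases its left side by a factor of at least $\sigma$.

Each translate of $W_1$ therefore contains at most one point whose orbit stays in the ball. By Fubini's theorem, these points form a null set. Countably many such balls cover the unstable solutions with their interiors. An orbit converging to an unstable solution enters one of the corresponding null sets, and (b) follows.

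(c) We have $\mu_z\ge0$ by (2.4) and (2.7). By (6.5) and Theorem 5.2, the spectrum of $DT(u_h)$ lies in $[0,1-c]$, with $c$ independent of $h$. Take $q=1-c$. ∎

In case (A), with generic data and small $h$, almost every initial guess thus leads to a solution satisfying (5.2) for some strict local minimum $u$ of (1.1). In case (B), under the assumptions of Theorem 5.2, the same holds for almost every initial guess with $E(u^1)\le\ell$.

## 7 Spurious minima for the circle

We finally take $k=1$ and $\Omega=(0,1)^2$, and identify $\mathbb R^2$ with $\mathbb C$. As in [13], the mesh consists of square cells of side $h$, cut by parallel diagonals. The diagonals have weight zero and are ignored below. The other edges with an interior endpoint have weight one.

Let $g$ be any smooth map into $S^1$ defined near $\partial\Omega$. Choose distinct points $\zeta_1,\dots,\zeta_n\in\Omega$, and signs $\sigma_j=\pm1$ whose sum is the degree of $g$. The *canonical harmonic map* of [7] is
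$$u_\zeta(x)=e^{i\psi(x)}\prod_j\Big(\frac{x-\zeta_j}{|x-\zeta_j|}\Big)^{\sigma_j},$$
where the harmonic function $\psi\in H^2$ is chosen so that $u_\zeta=g$ on $\partial\Omega$. This map has infinite energy.

**Theorem 7.1** *Fix such signs, disjoint closed discs $D_1,\dots,D_n\subset\Omega$, and $\varepsilon>0$. For all sufficiently small $h$ and every choice of cell centers $\zeta_j\in D_j$, problem (2.3) has a strictly stable solution with $\|u_h-u_\zeta\|_0\le\varepsilon$. Different choices give different solutions. In particular, the number of strict discrete local minima grows faster than any power of $1/h$.*

Pinning of this kind is known for lattice models of screw dislocations [2, 14], and we follow [14] in gluing stable cores. We first construct a core on the lattice $(\mathbb Z+\frac12)^2$. Let $\vartheta_{zy}=\arg(z/y)$, and call the four sides of the cell around the origin the *core edges*.

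**Lemma 7.1** *There is an edge function $\alpha$ such that $\alpha-\vartheta$ is an $\ell^2$ limit of differences $\delta w$ of finitely supported functions, and $\sum_y\sin\alpha_{zy}=0$ at every node. Moreover, $\cos\alpha=0$ on the core edges, and $\cos\alpha\ge c_0>0$ on all other edges.*

*Proof.* Consider the real nodal functions $w$ that vanish for $|z|>R$ and are odd under the reflections in the axes and the diagonals. Require also that $\theta_z=\arg z+w_z\in[0,\pi/4]$ in the sector $0<z_2<z_1$. In this compact class, minimize $\sum(\cos\vartheta-\cos(\vartheta+\delta w))$.

Put $f_z=\sum_y\sin(\vartheta+\delta w)_{zy}$. In the sector, $f_z\ge0$ if $\theta_z=\pi/4$, and $f_z\le0$ if $\theta_z=0$. Minimality gives the opposite inequalities at such nodes, and $f_z=0$ at the other nodes of the sector with $|z|\le R$. By symmetry, $f_z=0$ for all $|z|\le R$.

On edges that do not cross an axis, $|\vartheta+\delta w|\le\pi/4$. On the core edges, $\delta w=0$ and $|\vartheta|=\pi/2$. Up to symmetry, each remaining edge joins a node $z$ of the sector to its mirror image, and has increment $2\theta_z$. The equation $f_z=0$ gives $\sin2\theta_z\le3\sin(\pi/4-\theta_z)$. Hence $2\theta_z\le\pi/2-c$, with $c$ independent of $z$ and $R$.

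Let $\vartheta^0$ be the suitably oriented difference of $\log|x|$ between the two cell centers adjacent to an edge, where the value at the origin is set to zero. Then $\sum_y\vartheta^0_{zy}=0$ at every node. By the Cauchy–Riemann equations, $\vartheta^0-\sin\vartheta=O(|z|^{-2})$, and this belongs to $\ell^2$. Since $|\vartheta|<\pi/4$ off the core edges,
$$c\|\delta w\|_{\ell^2}^2\le\sum\big(\sin(\vartheta+\delta w)-\sin\vartheta\big)\delta w=\sum(\vartheta^0-\sin\vartheta)\,\delta w\le C\|\delta w\|_{\ell^2}.$$
Let $\alpha-\vartheta$ be a weak $\ell^2$ limit point of $\delta w$ as $R\to\infty$. The convergence is also pointwise, and closed subspaces are weakly closed. So $\alpha$ has all the stated properties. ∎

*Proof of Theorem 7.1.* All estimates below are uniform for $\zeta_j\in D_j$. Given $\tau>0$, fix a finitely supported $w$ with $\|\vartheta+\delta w-\alpha\|_{\ell^2}\le\tau$. Let $w^j$ and $\alpha^j$ be the copies of $w$ and $\alpha$ on the mesh, centered at $\zeta_j$.

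Let $\psi_h\in V_h$ be discrete harmonic, with boundary values $\pi_h\psi$. Then $|\psi_h-\pi_h\psi|_1\le Ch$. Hence $\delta\psi_h$ is bounded in $\ell^2$ and tends to zero in $\ell^\infty$, and so also in $\ell^4$.

For $\phi\in V_{h,0}$ and small $h$, define $v(\phi)\in\mathbf V_{h,g}$ by the nodal values of
$$u_\zeta\,\exp i\Big(\psi_h-\psi+\sum_j\sigma_jw^j+\phi\Big).$$
Up to an additive constant, its energy is
$$G(\phi)=-\sum\cos(\hat\alpha+\delta\phi),\qquad\hat\alpha=\delta\psi_h+\sum_j\sigma_j\alpha^j+t,\qquad\|t\|_{\ell^2}\le n\tau .$$
Both $\delta\psi_h$ and $\sin\alpha^j$ have zero divergence at the interior nodes. Thus
$$G'(0)\varphi=\sum\Big(\sin\hat\alpha-\delta\psi_h-\sum_j\sigma_j\sin\alpha^j\Big)\delta\varphi .$$
We use the inequalities $|\sin(x+y)-\sin x-\sin y|\le|xy|$ and $|\sin x-x|\le x^2$. Since $\alpha\in\ell^4$ and the lattice distances between the centers tend to infinity, the products $\alpha^i\alpha^j$, $i\ne j$, tend to zero in $\ell^2$. So do $\alpha^j\delta\psi_h$ and $(\delta\psi_h)^2$. Therefore
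$$|G'(0)\varphi|\le(n\tau+o(1))\,|\varphi|_1. \tag{7.1}$$

Let $|\phi|_1\le c_0/16$, and let $\tau$ and $h$ be small. On each edge, $\hat\alpha+\delta\phi$ then differs by at most $c_0/8$ from $\sigma_j\alpha^j$, where $\zeta_j$ is a nearest center. Its cosine has modulus at most $c_0/8$ on the core edges, and is at least $7c_0/8$ elsewhere.

Each core edge can be bypassed along the other three sides of the adjacent cell, and these paths have no edge in common. The sum of $(\delta\varphi)^2$ over the core edges is therefore at most three times the sum over the other edges. It follows that
$$G''(\phi)[\varphi,\varphi]=\sum\cos(\hat\alpha+\delta\phi)(\delta\varphi)^2\ge\frac{c_0}8|\varphi|_1^2. \tag{7.2}$$

By (7.1) and (7.2), $G$ has a minimizer $\phi$ in the interior of the ball $|\phi|_1\le c_0/16$, and $|\phi|_1\le C(\tau+o(1))$. The field $u_h=v(\phi)$ solves (2.3). It is strictly stable, because by (3.3) the form in (7.2) equals $Q(\pi_h(i\varphi u_h))$.

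The functions $w^j$ are supported within distance $O(h)$ of the centers, and $\pi_hu_\zeta-u_\zeta\to0$ in $L^2$. Hence $\|u_h-u_\zeta\|_0\le C\tau+o(1)$, which is at most $\varepsilon$ for small $\tau$ and $h$.

Finally, the core edges are exactly those with $\gamma_{zy}<c_0/2$, so $u_h$ determines the centers. This gives at least $ch^{-2n}$ solutions. Adding pairs of opposite signs makes $n$ arbitrarily large. ∎

**Remark 7.1** By (6.5), each of these solutions attracts an open set of initial guesses for (6.1). This applies in particular to the smooth example of [13, Section 7.1]. On fine meshes, the limit of the iteration therefore depends on the initial guess even there.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005).

[2] R. Alicandro, L. De Luca, A. Garroni and M. Ponsiglione, Metastability and dynamics of discrete topological singularities in two dimensions: a Γ-convergence approach, Arch. Ration. Mech. Anal. 214 (2014).

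[3] F. Alouges, A new algorithm for computing liquid crystal stable configurations: the harmonic mapping case, SIAM J. Numer. Anal. 34 (1997).

[4] M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization, Comm. Pure Appl. Math. 40 (1987).

[5] S. Bartels, Stability and convergence of finite-element approximation schemes for harmonic maps, SIAM J. Numer. Anal. 43 (2005).

[6] S. Bartels, C. Palus and Z. Wang, Quasi-optimal error estimates for the approximation of stable harmonic maps, arXiv:2209.11985.

[7] F. Bethuel, H. Brezis and F. Hélein, Ginzburg–Landau Vortices, Birkhäuser, 1994.

[8] Y. Chen, The weak solutions to the evolution problems of harmonic maps, Math. Z. 201 (1989).

[9] P. Grohs, H. Hardering, O. Sander and M. Sprecher, Projection-based finite elements for nonlinear function spaces, arXiv:1803.06576.

[10] R. Hardt, D. Kinderlehrer and F.-H. Lin, Existence and partial regularity of static liquid crystal configurations, Comm. Math. Phys. 105 (1986).

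[11] L. I. Hedberg, On certain convolution inequalities, Proc. Amer. Math. Soc. 36 (1972).

[12] L. Hörmander, Linear Partial Differential Operators, Springer, 1963.

[13] Q. Hu, X.-C. Tai and R. Winther, A saddle point approach to the computation of harmonic maps, SIAM J. Numer. Anal. 47 (2009).

[14] T. Hudson and C. Ortner, Analysis of stable screw dislocation configurations in an antiplane lattice model, SIAM J. Math. Anal. 47 (2015).

[15] R. V. Kohn and P. Sternberg, Local minimisers and singular perturbations, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989).

[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019).

[17] X. Li, Optimal regularity of stable harmonic maps to spheres, arXiv:2608.20272.

[18] F.-H. Lin and C.-Y. Wang, Stable stationary harmonic maps to spheres, Acta Math. Sin. (Engl. Ser.) 22 (2006).

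[19] J. Markdahl, J. Thunberg and J. Gonçalves, Almost global consensus on the n-sphere, IEEE Trans. Automat. Control 63 (2018).

[20] A. D. McRae and N. Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, arXiv:2307.02941.

[21] J. Sacks and K. Uhlenbeck, The existence of minimal immersions of 2-spheres, Ann. of Math. 113 (1981).

[22] R. Schoen and K. Uhlenbeck, Regularity of minimizing harmonic maps into the sphere, Invent. Math. 78 (1984).

[23] S. Smale, An infinite dimensional version of Sard's theorem, Amer. J. Math. 87 (1965).
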